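\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{define}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Var}{Var}
\title{\textbf{A Randomized 0.768-Approximation Algorithm for the Multiple Drone-Delivery Scheduling Problem (MDSP)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the Multiple Drone-Delivery Scheduling Problem (MDSP), $m$ drones with identical batteries must collect as much reward as possible from deliveries that have fixed time intervals and energy costs. \cite{anupam23} gave a $\frac13$-approximation algorithm for instances in which no delivery conflicts with more than $m$ others. The best general guarantee we know of is $1-1/e\approx0.632$, which follows from work on separable assignment problems. We give a randomized polynomial-time algorithm whose expected reward is at least $0.768$ times the optimum, with no restriction on the conflicts or on the number of drones. We then give randomized approximation schemes, again for any number of drones, in two settings: when the algorithm may use batteries larger by a factor $1+\epsilon$, and when all deliveries have unit cost.
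\end{abstract}

\section{Introduction}

A truck on a fixed route can act as a moving base for drones, each of which leaves with one package and rejoins the truck further along. Two things limit what one drone can do: its flights cannot overlap in time, and together they must fit in its battery. \cite{sorbelli22} formalized the choice of the most rewarding flights as the Multiple Drone-Delivery Scheduling Problem (MDSP) and showed that it is NP-hard.

\cite{jana22} found a fully polynomial-time approximation scheme (FPTAS) for one drone. For $m$ drones they obtained the factor $\frac14$ when $\Delta\le m$, where $\Delta$ is the maximum degree of the conflict graph. \cite{anupam23} raised this to $\frac13$ under the same condition, and solved the unit-cost case exactly when $m$ is constant. MDSP is also a separable assignment problem, so the single-drone FPTAS and the framework of \cite{fleischer11} together give the factor $1-1/e$ on all instances. \cite{doron23} use the same framework for packing with other conflict graphs. We know of no better guarantee for general MDSP.

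Our main result, Theorem~\ref{thm:main}, is a randomized algorithm with expected reward at least $(\rho-\epsilon)\OPT$ on every instance, for any fixed $\epsilon>0$. Here
\begin{equation}\label{eq:rho}
\rho=0.76803\ldots\quad\text{is the positive solution of}\quad 2(1-\rho)=e^{-\rho}.
\end{equation}
The main new tool shows that, for a large fleet, a fractional schedule that leaves a little of every battery unused can be rounded with almost no loss. This remains true after a suitably concentrated random set of jobs has been given to other drones. The improvement concerns the approximation factor only: our runtime is a polynomial of very large degree, while the greedy algorithms above take quadratic time.

Section~\ref{sec:2} fixes notation and states the linear program we use. Section~\ref{sec:3} reviews the earlier algorithms, develops the rounding tool and proves the main result. Section~\ref{sec:4} applies the tool to slightly larger batteries and to unit costs, and Section~\ref{sec:5} concludes.

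\section{Problem Definition}\label{sec:2}

An instance has $m$ drones, each with battery capacity $B>0$, and a set $J$ of $n$ jobs. Job $j$ comes with:
\begin{itemize}
\item an interval $I_j=(t_j^L,t_j^R)$ from its launch to its rendezvous;
\item an energy cost $c_j\in[0,B]$;
\item a reward $p_j\ge0$.
\end{itemize}
Two jobs \emph{conflict} if their intervals intersect. Only the conflicts matter, so we may take all $2n$ endpoints to be distinct. We scale costs so that $B=1$ until Section~\ref{sec:4}.

For $S\subseteq J$, write $\cW(S)=\sum_{j\in S}c_j$ and $\cP(S)=\sum_{j\in S}p_j$. For any other vector $a$, write $a(S)=\sum_{j\in S}a_j$. The set $S$ is \emph{compatible} if it has no conflicts, and it is a \emph{configuration} if in addition $\cW(S)\le B$. A solution is a family of at most $m$ pairwise disjoint configurations, and $\OPT$ is the largest total reward of a solution.

Let $\Pi$ be the largest reward of one configuration, so that $\OPT\le m\Pi$. Cutting a compatible set $S$ greedily into configurations makes any two consecutive pieces cost more than $1$ together. Hence
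\begin{equation}\label{eq:split}
\cP(S)\le(2\cW(S)+1)\,\Pi\qquad\text{for every compatible }S.
\end{equation}

A \emph{fractional schedule} gives each configuration $C$ a weight $x_C\ge0$, subject to
\begin{equation}\label{eq:lp}
|x|:=\sum_Cx_C\le m,\qquad x(j):=\sum_{C\ni j}x_C\le1\quad\text{for all }j\in J.
\end{equation}
Its reward is $\cP(x)=\sum_jp_jx(j)\le m\Pi$. Maximizing $\cP(x)$ is the \emph{configuration LP}, whose value is at least $\OPT$. We store and discuss only configurations of positive weight.

Our algorithms always return valid solutions, and their guarantees concern the expected reward. We describe them with exact real arithmetic. As usual, working with polynomially many bits causes an error that can be absorbed in $\epsilon$.

\section{Approximation Algorithms for MDSP}\label{sec:3}

\subsection{Earlier Algorithms and Tools}

The algorithm of \cite{anupam23} takes jobs in order of reward per unit cost and places reward at least $\OPT$ on $2m+\Delta$ drones. Keeping the best $m$ gives the factor $m/(2m+\Delta)$. The algorithm of \cite{fleischer11} instead samples a configuration for each drone from an LP solution, and loses reward when several drones sample the same job.

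We serve part of the LP solution by sampling and the rest by a different method. This outline comes from the Round\&Approx framework of \cite{bansal09}. \cite{cohen23} adapted it to obtain a factor of about $0.653$ for two-dimensional vector multiple knapsack. Treating bins with spare capacity separately, and using matchings for bins filled by two large items, goes back to \cite{bansal16} in vector bin packing. Our sampling step uses the exponential-clock rule for hypergraph matching, as analyzed by \cite{anegg21}.

The proofs rely on the following three known results.

\begin{fact}[\citealp{jana22,fleischer11}]\label{fact:lp}
For fixed $\eta>0$, one can find in polynomial time a configuration of reward at least $(1-\eta)\Pi$. Using this algorithm as an approximate separation oracle for the dual LP, one can also find in polynomial time a fractional schedule $x$ with $\cP(x)\ge(1-\eta)\OPT$.
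\end{fact}

\begin{fact}[\citealp{chekuri11}, with loss parameter $\gamma=\frac15$]\label{fact:match}
There is an absolute constant $\kappa>0$ with the following property. Given a point $w$ in the matching polytope of a graph, not necessarily bipartite, one can sample in polynomial time a matching $M$ that contains each edge $Q$ with probability $\frac45w_Q$. Moreover, if $b$ has entries in $[0,1]$ and $\mu=\E\,b(M)$, then $\Pr[b(M)\le(1-\delta)\mu]\le e^{-\kappa\mu\delta^2}$ for all $\delta\in[0,1]$.
\end{fact}

By \cite{edmonds65}, a vector $w\ge0$ is in the matching polytope if it has weight at most $1$ at every vertex and at most $(r-1)/2$ inside every vertex set of odd size $r$.

\begin{fact}[Efron--Stein inequality; \citealp{steele86}]\label{fact:es}
Let $Y$ be a bounded function of finitely many independent random variables, and let $Y^{(i)}$ be its value after the $i$-th variable is independently resampled. Then $\Var Y\le\frac12\sum_i\E(Y-Y^{(i)})^2$.
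\end{fact}

\subsection{Reducing to Large Fleets}

We first show that it suffices to handle large $m$ with an additive error small compared with $m\Pi$. The arguments use standard enumeration and greedy steps; \citet[Lemma 2.3]{cohen23} make an analogous reduction for their problem.

\begin{lemma}\label{lem:const}
For fixed $m$ and $\epsilon>0$, a solution of reward at least $(1-\epsilon)\OPT$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $q=\lceil1/\epsilon\rceil$. By enumeration, guess the set $G_i$ of the $q$ most rewarding jobs of each drone $i$ in an optimal solution, or all its jobs if it has fewer. Put $R_i=1-\cW(G_i)$. An unguessed job $j$ is \emph{eligible} for $i$ if $p_j\le\cP(G_i)/q$ and $c_j\le R_i$. Its rounded cost for $i$ is $\lfloor nqc_j/R_i\rfloor$, taken to be $0$ when $c_j=0$.

Find disjoint compatible sets $S_i\supseteq G_i$ of maximum total reward such that $S_i\setminus G_i$ consists of eligible jobs of total rounded cost at most $nq$. A dynamic program does this by scanning the jobs by launch time and recording each drone's last job and rounded load. It has at most $((n+1)(nq+1))^m$ states per job. For the correct guess the optimal solution is a candidate, so $\sum_i\cP(S_i)\ge\OPT$.

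We have $\cW(S_i\setminus G_i)\le(1+1/q)R_i$. While this cost exceeds $R_i$, delete from $S_i\setminus G_i$ the positive-cost job with the smallest ratio $p_j/c_j$. The deleted jobs other than the last make up at most a $1/q$ fraction of the original cost of $S_i\setminus G_i$, and hence of its reward. The last has reward at most $\cP(G_i)/q$. So drone $i$ loses at most $\cP(S_i)/q$.
\end{proof}

\begin{lemma}\label{lem:reduce}
Let $\beta\in(0,1]$. Suppose that for every fixed $\eta>0$ there are a constant $m_0$ and a polynomial-time algorithm with expected reward at least $\beta\,\OPT-\eta m\Pi$ whenever $m\ge m_0$. Then for every fixed $\epsilon>0$ there is a polynomial-time algorithm with expected reward at least $(\beta-\epsilon)\OPT$ on all instances. The same holds if both algorithms may use larger batteries, with $\OPT$ and $\Pi$ still defined by the original ones.
\end{lemma}

\begin{proof}
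Assume $\epsilon<\beta$, and put $\delta=\epsilon/4$ and $\eta=\delta^2$. If $m<\max(m_0,1/\delta)$, use Lemma~\ref{lem:const}. Otherwise let $r=\lceil\delta m\rceil\le\min(m,2\delta m)$. Repeat the following $r$ times: find a configuration of the remaining jobs with at least half the largest possible reward, and remove its jobs.

Let $G\le\OPT$ be the reward removed. The remaining instance, with $m$ drones, has $\OPT'\ge\OPT-G$ and $\Pi'\le2G/r\le2\,\OPT/(\delta m)$. After running the given algorithm on it, we hold at most $m+r$ disjoint assignments with expected total reward at least
\[
G+\beta(\OPT-G)-2\delta\,\OPT\ge(\beta-2\delta)\OPT.
\]
The best $m$ of them retain a fraction at least $m/(m+r)\ge1-2\delta$.
\end{proof}

\subsection{Rounding Schedules with Spare Battery}

Fix $\sigma,\eta\in(0,1)$ and $K\ge0$. In this subsection, constants hidden in $O(\cdot)$ depend only on these three numbers.

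\subsubsection{Definitions}

For a random variable $X$, put $\dev X=\E|X-\E X|$. Note that $\dev X\le\sqrt{\Var X}$.

\begin{define}[Stable set]
A vector $a\in\mathbb R_{\ge0}^J$ is \emph{light} if $a(C)\le1$ for every configuration $C$. A random set $F\subseteq J$ is \emph{$K$-stable} if $\dev a(F)\le K\sqrt m$ for every light $a$.
\end{define}

The input to the rounding has two parts:
\begin{itemize}
\item a fixed fractional schedule $y$ whose configurations all cost at most $1-\sigma$;
\item one sample of a $K$-stable set $F$ of available jobs, together with the probabilities $\pi_j=\Pr[j\in F]$, which must satisfy $\pi_j\ge\max(y(j),\frac15)$.
\end{itemize}
The set $F$ need not contain any whole configuration of $y$. We will build new configurations from its jobs.

Put
\[
H=\left\lceil\frac{104}{\sigma^2\eta}\right\rceil,\qquad
\Lambda=\lfloor(1-\sigma/2)H\rfloor,\qquad
\theta=\frac4{\sigma^2H}\le\frac\eta{26}.
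\]

\begin{define}[Rounded costs and levels]
The \emph{rounded costs} $Z_j\in\{\lfloor Hc_j\rfloor,\lceil Hc_j\rceil\}$ are independent random integers with $\E Z_j=Hc_j$. For $j\in C$, let $C_{<j}$ be the set of jobs of $C$ that precede $j$. For each \emph{level} $\ell\in\{0,\dots,\Lambda\}$, define the number
\[
y(j,\ell)=\sum_{C\ni j}y_C\Pr[Z(C_{<j})=\ell].
\]
\end{define}

Both $\Var Z_j$ and $\Pr[Z_j\ge1]$ are at most $Hc_j$. For a configuration $C$ of $y$, the sum $Z(C)$ thus has mean at most $(1-\sigma)H$ and variance at most $H$. Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr[Z(C)>\Lambda]\le\theta,\qquad\text{and so}\qquad(1-\theta)\,y(j)\le\sum_{\ell=0}^\Lambda y(j,\ell)\le y(j).
\end{equation}

\subsubsection{Algorithm Description}

A drone's level records its rounded battery use. Each job asks for a level, with the probabilities suggested by $y$, and any idle drone at that level may serve it. If there is none, we add a drone. Algorithm~\ref{alg:level} gives the details.

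\begin{algorithm}[ht]
\caption{LevelRounding$(y,F)$}\label{alg:level}
\begin{algorithmic}[1]
\State Each job $j$ independently draws level $\ell$ with probability $y(j,\ell)/\pi_j$, and no level with the remaining probability. If $j$ draws $\ell$ and $j\in F$, it is \emph{labelled} $\ell$.
\State Let $A_\ell(t)$ count the jobs $i$ labelled $\ell$ with $t_i^L<t<t_i^R$. \emph{Cancel} each job $j$ labelled $\ell$ for which $A_\ell(t_j^L)>\E A_\ell(t_j^L)+m^{3/4}$. Cancelled jobs keep their labels and still count in $A_\ell$.
\State Draw the rounded costs $Z_j$, independently of everything else. Begin with no drones.
\For{each labelled, uncancelled job $j$ in order of launch time}
\State Let $\ell$ be its label. If no drone at level $\ell$ is idle at time $t_j^L$, create one at level $\ell$.
\State Give $j$ to the earliest-created idle drone at level $\ell$. At time $t_j^R$ its level becomes $\ell+Z_j$.
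\EndFor
\State Discard every drone whose jobs have true cost greater than $1$.
\State Return the $\lfloor|y|\rfloor$ most rewarding remaining assignments, or all of them if there are fewer.
\end{algorithmic}
\end{algorithm}

All expectations, including the one in step 2, are over both $F$ and the algorithm's own choices.

\subsubsection{Runtime and feasibility}

The numbers $y(j,\ell)$ are computed by convolution along each configuration, and $\E A_\ell(t)$ is a sum of them. So the runtime is polynomial. A job goes to at most one drone, and only to an idle one. After step 8 the assignments are therefore disjoint configurations contained in $F$.

\subsubsection{Approximation Factor}

We bound the losses in steps 2, 9 and 8, in that order. Consider the labelled jobs $j$, cancelled or not, with $Z_j\ge1$ and $t_j^R<t$. Let $\Out_\ell(t)$ count those with label $\ell$, and let $\In_\ell(t)$ count those whose label plus $Z_j$ equals $\ell$.

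\begin{lemma}\label{lem:conc}
The following hold for every level $\ell\le\Lambda$.
\begin{enumerate}
\item[(a)] For each fixed $t$, each of $A_\ell(t)$, $\Out_\ell(t)$ and $\In_\ell(t)$ has $\dev=O(\sqrt m)$.
\item[(b)] Job $j$ is cancelled with probability $O(m^{-1/4})\,y(j)$.
\item[(c)] For $Y\in\{\Out_\ell,\In_\ell\}$, we have $\E\sup_t|Y(t)-\E Y(t)|=O(m^{3/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each count has the form $X=\sum_{j\in F}\zeta_j$, where the indicator $\zeta_j$ depends only on the level drawn by $j$ and on $Z_j$. These indicators are independent of each other and of $F$.

For $A_\ell(t)$, only jobs whose intervals contain $t$ contribute, and a configuration has at most one such job. For the other two counts, $\E\zeta_j\le Hc_j$ and $\pi_j\E\zeta_j\le y(j)Hc_j$. In every case, then, the vector $(\E\zeta_j/H)_j$ is light and $\E X\le Hm$. Since $\Var(X\mid F)\le\E[X\mid F]$,
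\[
\dev X\le\E\bigl|X-\E[X\mid F]\bigr|+\dev\E[X\mid F]\le\sqrt{Hm}+HK\sqrt m.
\]

(b) The count $A_\ell(t_j^L)$ does not involve $j$, so it is independent of the level drawn by $j$. By (a) and Markov's inequality, it exceeds its mean by $m^{3/4}$ with probability $O(m^{-1/4})$. Ignoring the requirement $j\in F$, we bound the cancellation probability by $\sum_\ell(y(j,\ell)/\pi_j)\,O(m^{-1/4})$. Now use $\pi_j\ge\frac15$.

(c) The mean $\E Y(t)$ increases from $0$ to at most $Hm$ in jumps of size at most $1$. Choose $O(m^{1/4})$ fixed times, including one before and one after all the jobs, so that the mean increases by at most $m^{3/4}+1$ between consecutive ones. Since $Y$ is nondecreasing, the supremum is at most $m^{3/4}+1$ plus the sum of $|Y-\E Y|$ over these times. Apply (a).
\end{proof}

\begin{lemma}\label{lem:count}
Algorithm~\ref{alg:level} creates at most $|y|+X$ drones, where $X\ge0$ and $\E X=O(m^{3/4})$.
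\end{lemma}

\begin{proof}
We first claim that for all $t$ and all $\ell\le\Lambda$,
\begin{equation}\label{eq:flow}
\E\bigl[A_\ell(t)+\Out_\ell(t)-\In_\ell(t)\bigr]\le|y|\cdot\mathbf 1[\ell=0].
\end{equation}
Imagine one drone that starts at level $0$ and flies a configuration $C$, with job $j$ labelled $Z(C_{<j})$ whenever this is at most $\Lambda$. The drone enters and leaves each level at most once. It can be flying at a level $\ell>0$, or have left that level, only if it entered it earlier. So its own three counts satisfy $A_\ell(t)+\Out_\ell(t)-\In_\ell(t)\le\mathbf 1[\ell=0]$.

Take expectations and sum over $C$ with weights $y_C$. Because $Z_j$ is independent of $Z(C_{<j})$, the event that $j$ has label $\ell'$ and rounded cost $z$ receives total weight $y(j,\ell')\Pr[Z_j=z]$. This is also the probability of that event in the algorithm. All three counts are sums of indicators of such events, so \eqref{eq:flow} follows.

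Let $R$ count the cancelled jobs with $Z_j\ge1$. Cancellation is independent of the rounded costs, so Lemma~\ref{lem:conc}(b) gives $\E R\le O(m^{-1/4})\sum_jy(j)Hc_j=O(m^{3/4})$.

Consider the last time $t=t_j^L$ at which a drone is created at level $\ell$, if there is one. Every drone previously at that level has either left it or is flying a job labelled $\ell$. There are thus at most $\Out_\ell(t)+A_\ell(t)$ such drones, and at least $\In_\ell(t)-R$ of them came from lower levels. The number created at level $\ell$ is therefore at most
\[
1+R+A_\ell(t)+\Out_\ell(t)-\In_\ell(t).
\]
Job $j$ was not cancelled, so by \eqref{eq:flow} this is at most
\[
|y|\cdot\mathbf 1[\ell=0]+1+R+m^{3/4}+\sup_u|\Out_\ell(u)-\E\Out_\ell(u)|+\sup_u|\In_\ell(u)-\E\In_\ell(u)|.
\]
Sum over the $\Lambda+1=O(1)$ levels and apply Lemma~\ref{lem:conc}(c).
\end{proof}

\begin{lemma}\label{lem:battery}
The expected reward discarded in step 8 is at most $12\theta m\Pi$.
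\end{lemma}

\begin{proof}
Let $S_d$ be the set of jobs of the $d$-th drone created, or the empty set if there is no such drone. Put $E_d=\sum_{j\in S_d}(Hc_j-Z_j)$ and $v_d=2E_d/(\sigma H)$.

Condition on the labels, which determine the cancellations, and reveal the $Z_j$ in order of launch time. The drone that receives $j$ is determined before $Z_j$ is revealed. Hence $E_d$ is a sum of martingale differences, and
\[
\sum_d\E E_d^2=\sum_j\Pr[j\text{ is flown}]\Var Z_j\le\sum_jy(j)Hc_j\le Hm.
\]
This says that $\sum_d\E v_d^2\le\theta m$.

A drone that ends above level $\Lambda$ does so through a job whose label plus rounded cost exceeds $\Lambda$. By \eqref{eq:cheb}, the expected number of such labelled jobs is
\[
\sum_Cy_C\sum_{j\in C}\Pr\bigl[Z(C_{<j})\le\Lambda<Z(C_{<j})+Z_j\bigr]=\sum_Cy_C\Pr[Z(C)>\Lambda]\le\theta m.
\]

Now $\cW(S_d)=Z(S_d)/H+\sigma v_d/2$, and $Z(S_d)$ is at most the drone's final level. So a discarded drone has $v_d>1$ or ends above $\Lambda$. Every final level is at most $2H$, so \eqref{eq:split} bounds the reward of a discarded drone by
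\[
(5+\sigma v_d)\Pi\le6\Pi\bigl(v_d^2+\mathbf 1[d\text{ ends above }\Lambda]\bigr).
\]
Summing over $d$ and taking expectations proves the lemma.
\end{proof}

\begin{theorem}\label{thm:level}
For all $\sigma,\eta\in(0,1)$ and $K\ge0$ there is an $m_0$ such that the following holds for $m\ge m_0$. Let $y$ be a fractional schedule whose configurations cost at most $1-\sigma$. Let $F$ be $K$-stable, with known probabilities $\pi_j\ge\max(y(j),\frac15)$. Then Algorithm~\ref{alg:level} returns at most $|y|$ disjoint configurations contained in $F$, with expected reward at least $\cP(y)-\eta m\Pi$.
\end{theorem}

\begin{proof}
By \eqref{eq:cheb} and Lemma~\ref{lem:conc}(b), the flown jobs have expected reward at least $\cP(y)-\theta m\Pi-O(m^{3/4})\Pi$. Step 8 loses at most $12\theta m\Pi$ in expectation. Step 9 loses at most $\Pi$ per drone removed, and so $O(m^{3/4})\Pi$ in expectation by Lemma~\ref{lem:count}. Since $13\theta\le\eta/2$, the total loss is at most $\eta m\Pi$ for large $m$.
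\end{proof}

\subsection{A 0.768-approximate Algorithm for MDSP}

A general fractional schedule may fill its batteries completely. We will sample some of its full configurations directly. The rest of their weight goes to Algorithm~\ref{alg:level}, with one expensive job dropped to make room.

\subsubsection{Definitions}

Fix $\eta\in(0,1)$ and take $x$ from Fact~\ref{fact:lp}. For $\sigma=10^{-2},\dots,10^{-1-\lceil1/\eta\rceil}$, the cost ranges $(\sigma,10\sigma]$ are disjoint. Choose $\sigma$ so that the jobs in its range contribute at most $\eta\cP(x)$ to $\cP(x)$, and delete those jobs from all configurations. Keeping the name $x$, we have
\begin{equation}\label{eq:x}
\cP(x)\ge\OPT-2\eta m\Pi.
\end{equation}
Every job still used is either \emph{small} ($c_j\le\sigma$) or \emph{large} ($c_j>10\sigma$).

\begin{define}[Loose and tight configurations]
A configuration of $x$ is \emph{loose} if it costs at most $1-\sigma$, or has at least five large jobs, or has small jobs of total cost at least $9\sigma$. Otherwise it is \emph{tight}. The \emph{core} $L(C)$ of a tight configuration is its set of large jobs, and its \emph{rank} is $k_C=|L(C)|$.
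\end{define}

A core costs more than $1-10\sigma>0$, so ranks lie in $\{1,2,3,4\}$. Call a job \emph{huge} if it forms a core on its own. A huge job cannot share a configuration with another large job, so it lies in no larger core.

Let $\cT$ be the set of tight configurations of rank at least $2$. For a set $L$ of jobs, let $D(L)\le|L|$ be the total weight of the configurations in $\cT$ whose cores meet $L$. For a core $Q$ of size two, let $z_Q$ be the total weight of the tight configurations with core $Q$. These contain both jobs of $Q$, so $D(Q)\le2-z_Q$. Define
\begin{equation}\label{eq:w}
w_Q=z_Qe^{D(Q)-2}\le z_Qe^{-z_Q}\le\frac{z_Q}{1+z_Q}.
\end{equation}

Finally, let $f(u)=\int_0^1e^{-ut}\,dt=(1-e^{-u})/u$, which is decreasing, and set
\[
\alpha_1=\rho,\qquad\alpha_2=f(2)+\tfrac45e^{-2},\qquad\alpha_3=f(3),\qquad\alpha_4=f(4).
\]
We will sample a fraction $\alpha_k$ of the weight of rank $k$. To four decimal places:
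\begin{center}
\begin{tabular}{c|ccc}
$k$&$\alpha_k$&$(1-\alpha_k)/k$&$\alpha_k-f(k+1)$\\\hline
2&0.5406&0.2297&0.2239\\
3&0.3167&0.2278&0.0713\\
4&0.2454&0.1886&0.0468
\end{tabular}
\end{center}
Since $1-\rho>0.2319$, we have
\begin{equation}\label{eq:alpha}
\alpha_k\le\rho\ \text{ and }\ \frac{1-\alpha_k}k\le1-\rho\quad(1\le k\le4),\qquad\alpha_k-f(k+1)\le1-\rho\quad(2\le k\le4).
\end{equation}

\begin{define}[Residual schedule]
The \emph{residual schedule} $y$ is the sum of the following contributions from the configurations $C$ of $x$.
\begin{itemize}
\item If $\cW(C)\le1-\sigma$, put weight $x_C$ on $C$.
\item For any other loose $C$, choose five disjoint subsets $G_1,\dots,G_5\subseteq C$, each of cost at least $\sigma$. Put weight $x_C/5$ on each $C\setminus G_i$.
\item If $C$ is tight of rank $k$, put weight $(1-\alpha_k)x_C/k$ on $C\setminus\{j\}$ for each $j\in L(C)$.
\end{itemize}
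\end{define}

The five subsets exist. Either we take five large jobs, or we greedily form four groups of small jobs with costs in $[\sigma,2\sigma)$ and use the remaining small jobs as the fifth. Every configuration of $y$ costs at most $1-\sigma$, and $y$ involves no randomness.

\subsubsection{Algorithm Description}

Algorithm~\ref{alg:main} samples configurations of rank $1$ independently and resolves competition between larger cores by clocks. It then adds a matching of untouched pairs and rounds $y$ on the jobs that are left. All picks and clocks in steps 2 and 3 are independent, and a clock of rate $0$ has value $\infty$.

\begin{algorithm}[ht]
\caption{SampleAndRoundMDSP}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $x$, $\sigma$ and the residual schedule $y$.
\State Each huge job $i$ picks at most one tight configuration with core $\{i\}$, picking $C$ with probability $\rho x_C$. Give each picked configuration a drone.
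\State Each $C\in\cT$ draws exponential clocks $\tau_C$ of rate $x_C$ and $\tau'_C$ of rate $k_C-D(L(C))$. It \emph{wins} if $\tau_C\le1$, $\tau_C<\tau'_C$, and $\tau_C<\tau_{C'}$ for every other $C'\in\cT$ whose core meets $L(C)$.
\State Give each winner $C$ a drone. It serves $L(C)$ and each small $j\in C$ for which $\tau_C=\min\{\tau_{C'}:j\in C'\in\cT\}$. If a job is now on several drones, keep it on just one.
\State Call a core $Q$ of size two \emph{untouched} if $\tau_C>1$ for all $C\in\cT$ whose cores meet $Q$. Apply Fact~\ref{fact:match} to the graph whose edges are the untouched pairs, with weights $w_Q$. Give each matched pair a drone that serves only its two jobs.
\State Let $N$ be the number of drones used so far and $U$ the set of jobs they serve. Run Algorithm~\ref{alg:level} on $y$ and $F=J\setminus U$.
\State Return the $m$ most rewarding assignments obtained, or all of them if there are fewer.
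\end{algorithmic}
\end{algorithm}

\subsubsection{Runtime and feasibility}

Step 5 requires a point of the matching polytope. The weights $z_Q$, and hence the $w_Q$, sum to at most $1$ at each job. Inside a set of $r\ge3$ jobs the $z_Q$ sum to at most $r/2$, so their average over all $\binom r2$ pairs is at most $1/(r-1)$. The function $z/(1+z)$ is concave and increasing. By \eqref{eq:w}, the $w_Q$ inside the set therefore sum to at most $\binom r2/r=(r-1)/2$. Restricting to untouched pairs preserves these inequalities.

The cores of the winners, the matched pairs and the huge jobs are pairwise disjoint, and step 4 removes repeated small jobs. Every assignment from steps 2--5 is a subset of a configuration, and step 6 uses only jobs outside $U$. The output is thus a valid solution.

For fixed $\eta$, each step takes polynomial time, provided we can compute the probabilities $\pi_j$ needed in step 6. Formulas \eqref{eq:large} and \eqref{eq:small} below supply them.

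\subsubsection{Approximation Factor}

If independent exponential clocks have total rate $u$, a given one of rate $\lambda$ is the smallest and is at most $1$ with probability $\int_0^1\lambda e^{-ut}\,dt=\lambda f(u)$. In the comparison that decides whether $C$ wins, the total rate is exactly $k_C$. So $C$ wins with probability $x_Cf(k_C)$. A pair $Q$ is untouched with probability $e^{-D(Q)}$, and is therefore matched with probability $\frac45e^{-2}z_Q$. It follows that
\begin{equation}\label{eq:N}
\E N=\sum_{C\text{ tight}}\alpha_{k_C}x_C,\qquad\text{and so}\qquad\E N+|y|=|x|\le m.
\end{equation}

We next show that sampling and the residual schedule together keep a fraction $\rho$ of every job's LP weight. Write $q_j=\Pr[j\in U]=1-\pi_j$.

\begin{lemma}\label{lem:cover}
Every job satisfies $q_j\le\rho$ and $\rho\,x(j)\le q_j+y(j)\le x(j)$.
\end{lemma}

\begin{proof}
Jobs not used by $x$ have $q_j=y(j)=0$. For the others, a union bound gives $q_j\le\sum_{\text{tight }C\ni j}\alpha_{k_C}x_C\le\rho$. A tight $C\ni j$ contributes at most $(1-\alpha_{k_C})x_C$ to $y(j)$, and a loose one contributes at most $x_C$. This proves both upper bounds.

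A loose $C\ni j$ contributes at least $\frac45x_C\ge\rho x_C$ to $y(j)$. For the lower bound it remains to account for the tight configurations.

\emph{Large jobs.} The different ways of serving a large job in steps 2--5 are mutually exclusive, so
\begin{equation}\label{eq:large}
q_j=\sum_{\text{tight }C\ni j}\alpha_{k_C}x_C.
\end{equation}
By \eqref{eq:alpha}, a tight $C\ni j$ of rank $k$ contributes to $q_j+y(j)$ the amount
\[
\Bigl(\alpha_k+(1-\alpha_k)\frac{k-1}k\Bigr)x_C=\Bigl(1-\frac{1-\alpha_k}k\Bigr)x_C\ge\rho x_C.
\]

\emph{Small jobs.} For each huge job $i$, let $s_i$ be the weight of the tight configurations with core $\{i\}$ that contain $j$. Put $s=\sum_is_i$. The configurations of $\cT$ containing $j$ have total weight at most $1-s$, and sums over $C$ in the rest of this proof range over them. For such a $C$, let $r_C\le1-s$ be the weight of those whose cores are disjoint from $L(C)$.

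The probability that $C$ wins and claims $j$ in step 4 is $x_Cf(k_C+r_C)$. These events are mutually exclusive and independent of step 2. Hence
\begin{equation}\label{eq:small}
1-q_j=\Bigl(1-\sum_Cx_Cf(k_C+r_C)\Bigr)\prod_i(1-\rho s_i).
\end{equation}
The product is at most $e^{-\rho s}$, so
\begin{equation}\label{eq:q}
q_j\ge1-e^{-\rho s}+\sum_Cx_C\,e^{-\rho s}f(k_C+1-s).
\end{equation}

We bound the two parts of \eqref{eq:q}. The function $h(u)=\int_0^\rho e^{-ut}\,dt$ is convex. By \eqref{eq:rho} it has $h(1)=1-e^{-\rho}=2\rho-1$, and $-h'(1)=1-(1+\rho)e^{-\rho}>0.179>\frac16$. Its tangent at $1$ gives
\[
1-e^{-\rho s}=s\,h(s)\ge(2\rho-1)s+\frac{s(1-s)}6.
\]
For $k\ge2$, the inequality $e^{-u}\ge1-u$ gives
\begin{align*}
e^{-\rho s}f(k+1-s)&=\int_0^1e^{-(k+1)t}e^{-(\rho-t)s}\,dt\\
&\ge f(k+1)-s\int_0^\rho(\rho-t)e^{-3t}\,dt\ \ge\ f(k+1)-\frac s6,
\end{align*}
because the last integral equals $\rho/3-(1-e^{-3\rho})/9<0.157<\frac16$. Since $\sum_Cx_C\le1-s$, the surplus $s(1-s)/6$ in the first bound covers the deficit in the second. Thus
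\[
q_j\ge(2\rho-1)s+\sum_Cx_Cf(k_C+1).
\]

The residual schedule never drops a small job from a tight configuration. The tight configurations therefore contribute $(1-\rho)s+\sum_C(1-\alpha_{k_C})x_C$ to $y(j)$. Adding this to $q_j$ and using \eqref{eq:alpha} gives at least $\rho\,(s+\sum_Cx_C)$, as required.
\end{proof}

To apply Theorem~\ref{thm:level}, we also need the set of leftover jobs to be stable.

\begin{lemma}\label{lem:stable}
There is an absolute constant $K$ such that $F=J\setminus U$ is $K$-stable and $\dev N\le K\sqrt m$.
\end{lemma}

\begin{proof}
Let $X$ be either $N$ or $a(U)$ for a light vector $a$. Since $\dev a(F)=\dev a(U)$, it suffices to bound $\dev X$. Let $\omega$ denote all the picks and clocks, let $M$ be the matching, and put $Y=\E[X\mid\omega]$.

Write $X=X_0(\omega)+b(M)$, where $X_0$ is the contribution of steps 2--4. Here $b_Q=1$ if $X=N$, and $b_Q=a(Q)\le1$ otherwise. Given $\omega$, the mean of $b(M)$ is at most $\sum_Qz_Q\le m$. Deviations above and below a mean have equal expectation, so Fact~\ref{fact:match} yields
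\[
\E|X-Y|\le2\int_0^\infty e^{-\kappa u^2/m}\,du\le2\sqrt{m/\kappa}.
\]

It remains to control
\[
Y=X_0(\omega)+\frac45\sum_{Q\text{ untouched}}w_Qb_Q.
\]
Regard each huge job's pick and each pair $(\tau_C,\tau'_C)$ as one independent variable. Changing a pick changes $Y$ by at most $2$.

Changing $(\tau_C,\tau'_C)$ can affect whether a configuration wins only if its core meets $L(C)$. Winners have disjoint cores, so there are at most four such winners before the change and four after it. Only jobs in these eight configurations or in $C$ can enter or leave the set served in steps 2--4. Hence $X_0$ changes by at most $9$. Likewise, only pairs meeting $L(C)$ can become or cease to be untouched, and their weights $w_Q$ sum to at most $4$. So $Y$ changes by at most $13$.

Call a pick \emph{active} if it selects a configuration, and call $(\tau_C,\tau'_C)$ \emph{active} if $\tau_C\le1$. Resampling a variable changes $Y$ only if its old or new value is active. The probabilities of being active sum to at most $|x|\le m$. Fact~\ref{fact:es} now gives $\Var Y\le13^2m$, and we may take $K=13+2/\sqrt\kappa$.
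\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\epsilon>0$ there is a randomized polynomial-time algorithm that, on every instance of MDSP, returns a solution of expected reward at least $(\rho-\epsilon)\OPT$. In particular, MDSP has a randomized $0.768$-approximation algorithm.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cover} gives $\pi_j\ge y(j)$ and $\pi_j\ge1-\rho>\frac15$, and Lemma~\ref{lem:stable} gives stability. The value of $\sigma$ comes from a finite list determined by $\eta$. So Theorem~\ref{thm:level} applies in step 6 once $m$ exceeds a constant depending only on $\eta$.

By that theorem, Lemma~\ref{lem:cover} and \eqref{eq:x}, the expected reward before step 7 is at least
\[
\sum_jp_j\bigl(q_j+y(j)\bigr)-\eta m\Pi\ \ge\ \rho\,\cP(x)-\eta m\Pi\ \ge\ \rho\,\OPT-3\eta m\Pi.
\]
By \eqref{eq:N}, the number of drones at that point is at most $N+|y|\le m+|N-\E N|$. Step 7 therefore loses at most $K\sqrt m\,\Pi$ in expectation, which is at most $\eta m\Pi$ for large $m$. The final expected reward is at least $\rho\,\OPT-4\eta m\Pi$.

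Since $\eta$ was arbitrary, Lemma~\ref{lem:reduce} with $\beta=\rho$ proves the first statement. Taking $\epsilon=10^{-5}$ proves the second.
\end{proof}

\section{Approximation Schemes for Larger Batteries and Unit Cost MDSP (Arbitrary $m$)}\label{sec:4}

The constant-factor loss in Algorithm~\ref{alg:main} comes from configurations that nearly fill a battery. If the algorithm may draw on a small reserve, Algorithm~\ref{alg:level} can round the entire LP solution.

\begin{theorem}\label{thm:aug}
For every fixed $\epsilon\in(0,1)$ there is a randomized polynomial-time algorithm that returns at most $m$ disjoint compatible sets, each of cost at most $(1+\epsilon)B$, with expected reward at least $(1-\epsilon)\OPT$. Here $\OPT$ is the optimum for capacity $B$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$ and take $x$ from Fact~\ref{fact:lp} for capacity $B$. Scale the costs so that $(1+\epsilon)B=1$. Every configuration of $x$ then costs at most $1-\sigma$, where $\sigma=\epsilon/(1+\epsilon)$. By \eqref{eq:split}, applied in the original instance, a compatible set that fits in the larger battery has reward at most $5\Pi$.

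Apply Theorem~\ref{thm:level} with $y=x$ and the $0$-stable set $F=J$. For large $m$, the expected reward is at least $(1-\eta)\OPT-5\eta m\Pi\ge\OPT-6\eta m\Pi$. Lemma~\ref{lem:reduce} with $\beta=1$ completes the proof.
\end{proof}

For unit costs, \cite{anupam23} compute an exact optimum in time $O(n^{4m})$. When $m$ is part of the input, this case is NP-hard, because it is NP-complete to decide whether an interval graph can be partitioned into a given number of independent sets of bounded size \citep{bodlaender95}. It can nevertheless be approximated arbitrarily well without any reserve.

\begin{theorem}\label{thm:unit}
Suppose that every job has cost $1$, with $m$ and $B$ part of the input. For every fixed $\epsilon\in(0,1)$ there is a randomized polynomial-time algorithm that returns a solution of expected reward at least $(1-\epsilon)\OPT$.
\end{theorem}

\begin{proof}
We may round $B$ down to an integer. Apply Theorem~\ref{thm:aug} with $\epsilon/2$, so that each drone has at most $(1+\epsilon/2)B$ jobs. On every drone with more than $B$ jobs, keep the $B$ most rewarding ones. The result respects the original batteries, and its expected reward is at least $\frac{1-\epsilon/2}{1+\epsilon/2}\OPT\ge(1-\epsilon)\OPT$.
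\end{proof}

\section{Conclusion}\label{sec:5}

We have shown that MDSP with identical drones has a randomized polynomial-time $0.768$-approximation algorithm on all instances. This improves on the factor $\frac13$, which required $\Delta\le m$, and on the general factor $1-1/e$. The same rounding tool gives randomized approximation schemes for unit costs and for batteries enlarged by a factor $1+\epsilon$.

We have not determined the best factor achievable in polynomial time, and we do not claim that $\rho$ is optimal. In our analysis, its value is set by configurations in which one job uses almost the whole battery while very cheap jobs carry much of the reward. Ranks $2$ and $3$ are close behind, so a substantially better factor by this method would need progress on all three. Other directions are to reduce the runtime, to remove the randomness, and to handle drones with different batteries.

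\end{document}
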